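\documentclass[10pt,reqno]{amsart}
\usepackage[hmargin=1in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title[The Sign of the Local Volatility Error for American Options]{On the Sign of the Local Volatility Error for American Options in Models with One-Sided Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare a level dependent volatility model with proportional L\'evy jumps to the local volatility model that has the same European prices at all strikes and maturities. The volatility is continuous, positive and bounded at large prices, and the interest and dividend rates are nonnegative. We prove that if all jumps are downward, then the local volatility price is a lower bound for every American put and an upper bound for every American call, perpetual or not. If all jumps are upward, both bounds are reversed. The same holds for all convexity preserving Markov models that satisfy a regularity condition. When one-sided proportional jumps are present, the volatility is bounded and the interest rate is positive, the bound for the put is strict unless both prices equal the intrinsic value. Short maturity estimates show that with two-sided jumps either sign can occur.
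\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be the solution, absorbed at zero, of
\begin{equation}\label{eq:X}
dX_t=\sigma(t,X_t)X_t\,dB_t+X_{t-}\int_{(0,\infty)}(z-1)\big(N(dt,dz)-\nu(dz)dt\big),\qquad X_0=x_0>0,
\end{equation}
in which $B$ is a Brownian motion and $N$ is an independent Poisson random measure with mean measure $\nu(dz)dt$. We will assume that $\nu(\{1\})=0$ and $\int (z-1)^2\wedge|z-1|\,\nu(dz)<\infty$. We will also assume that $\sigma$ is continuous and strictly positive on $[0,\infty)\times(0,\infty)$, and bounded on $[0,T]\times[1,\infty)$ for every finite $T$. Then \eqref{eq:X} has a unique weak solution (apply \cite{stroock} locally to $\log X$), which is a Markov martingale. The stock price is $e^{(r-\delta)t}X_t$, where $r\geq0$ is the interest rate and $\delta\geq 0$ is the dividend rate. This is the level dependent volatility model with jumps of \cite{bayraktar}, with time dependence and infinite activity allowed. It contains the constant elasticity of variance model with jumps and the models of Merton and Kou. We say that the jumps are \emph{downward} if $\nu((1,\infty))=0$, \emph{upward} if $\nu((0,1))=0$, and \emph{one-sided} in either case.

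The discounted pay-offs of the put and the call with strike $K>0$ are
\[
h(t,x)=(Ke^{-rt}-xe^{-\delta t})^+,\qquad \bar h(t,x)=(xe^{-\delta t}-Ke^{-rt})^+ .
\]
The American prices with maturity $T\in(0,\infty]$ are
\begin{equation}\label{eq:V}
V^X(T,K)=\sup_{\tau\leq T}\E\, h(\tau,X_\tau),\qquad \bar V^X(T,K)=\sup_{\tau\leq T}\E\,\bar h(\tau,X_\tau),
\end{equation}
in which $\tau$ runs over the finite stopping times of $X$. All European prices are determined by the \emph{call function} $C(t,k)=\E(X_t-k)^+$.

The call function does not tell us whether the stock jumps. Indeed, there is a continuous strong Markov martingale $Y$, unique in law, that has the same call function as $X$ (see \cite{kellerer}, \cite{lowther-fit} and the next section). When $C$ is smooth, $Y$ is the diffusion $dY_t=(2\partial_tC/\partial_k^2C)^{1/2}(t,Y_t)\,dB_t$ of \cite{dupire}. We call $Y$ the \emph{local volatility model} of $X$, and define $V^Y$ and $\bar V^Y$ as in \eqref{eq:V}. Someone who ignores the jumps and calibrates a diffusion to the European market prices every European option correctly, and quotes $V^Y$ for the American put. We ask in which direction this quote is wrong.

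We will show (Theorem~\ref{thm:main}) that for one-sided jumps the answer depends only on their direction. For all $K$ and all $T\in(0,\infty]$,
\begin{equation}\label{eq:sign}
\begin{aligned}
V^X\geq V^Y\quad&\text{and}\quad \bar V^X\leq\bar V^Y&&\text{if the jumps are downward},\\
V^X\leq V^Y\quad&\text{and}\quad \bar V^X\geq\bar V^Y&&\text{if the jumps are upward}.
\end{aligned}
\end{equation}
The theorem also covers every Markov martingale whose transition operators preserve convexity and which satisfies conditions (R1)--(R3) below, so the size and the intensity of the jumps may depend on the level.

We will then prove two complements for the put in the model \eqref{eq:X}. First, if $r>0$, $\sigma$ is bounded and $\nu\neq0$ is one-sided, then $V^X\neq V^Y$ unless both equal $K-x_0$ (Theorem~\ref{thm:strict}). In this class, the European prices together with a single American put with $K\leq x_0$ therefore reveal both the presence and the direction of the jumps. Second, at short maturities the error can be as large as the early exercise premium itself (Theorem~\ref{thm:short}). As a consequence, when $r>0$ and $r\geq\delta$, the inequality $V^X\geq V^Y$ holds for all strikes and maturities \emph{if and only if} the jumps are downward. In the models of Merton and Kou with $r>0$ both signs occur.

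Our result can be seen as an application of the convexity property that \cite{bayraktar} established, together with smooth fit, for the perpetual put. Convexity is the classical tool for comparing models: see \cite{ejs} and \cite{hobson} for diffusions, and \cite{bj}, \cite{br} and \cite{et} for processes with jumps. In those papers one model has more volatility or more jumps than the other, and its European prices are higher too. Here the jumps are traded against volatility so that no European price moves. Neither generator then dominates the other on convex functions, and a second ingredient is needed. It is the fact that, in a one-dimensional diffusion, the probability that a put has not yet been exercised is an increasing function of the current stock price. The calibration of $\sigma$ for a given $\nu$ is carried out in \cite{aa}, and a recent study of model risk in the exercise of American puts is \cite{rfs}. We are not aware of an earlier theorem that gives the sign of the error.

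A different approach is to bound the American price over all martingales with given marginals at finitely many dates, as in \cite{hn} and \cite{hnor}. For the put with two dates the upper bound in \cite{hnor} is attained by the left-curtain coupling of \cite{beij}, and the continuous time version of that coupling in \cite{htt} is a process with downward jumps. These results point in the same direction as \eqref{eq:sign}, but they concern one extremal model, and do not locate a given model relative to the local volatility model. For variance swaps, the effect of the skewness of the jumps at fixed European prices is computed in \cite{clw}. Our proof is closest to \cite{lowther-fit}, where a backward equation written in terms of $C$, with a correction for jumps, is used to prove the uniqueness of $Y$. The identity \eqref{eq:identity} below is a discrete relative of that equation, with a conditional probability of $Y$ as the test function.

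The rest of the paper is organized as follows. In Section~\ref{sec:main} we will first compare $\E[f(X_s)g(X_t)]$ with $\E[f(Y_s)g(Y_t)]$ for increasing $f$ and convex $g$. We will then take for $f$ the probability that the option is still alive and for $g$ its value function, and sum over the exercise dates. This gives \eqref{eq:sign}. Section~\ref{sec:strict} analyzes the case of equality, and Section~\ref{sec:short} treats short maturities.

\section{The Comparison Result (Theorem~\ref{thm:main}) and its Proof}\label{sec:main}

The theorem is stated at the end of the section, after the lemmas that it needs. The words increasing and decreasing are used in the weak sense. We denote by $\I$ the set of increasing functions $\R\to[0,1]$ and by $\C$ the set of convex Lipschitz functions on $[0,\infty)$. Given times $t_0<t_1<\cdots$ and a process $\xi$, we write $\xi_i$ for $\xi_{t_i}$.

We will use four results of Lowther. An \emph{almost continuous diffusion} is a real c\`adl\`ag strong Markov process, continuous in probability, such that two independent copies cannot change their order without meeting. Every continuous strong Markov process is one.
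\begin{itemize}
\item[(L1)] If $\xi$ is a martingale that is continuous in probability, then there is a martingale, unique in law, that is an almost continuous diffusion and has the same one-dimensional marginals as $\xi$ \cite[Theorem 1.3]{lowther-fit}. We call it the local volatility model of $\xi$.
\item[(L2)] If $\xi^n$ and $\xi$ are such martingales and the call functions of $\xi^n$ converge pointwise to that of $\xi$, then the finite-dimensional distributions of their local volatility models converge as well \cite[Theorem 1.4]{lowther-fit}.
\item[(L3)] An almost continuous diffusion whose marginals have connected supports has continuous paths \cite[Lemma 1.4]{lowther-lim}.
\item[(L4)] Let $Y$ be an almost continuous diffusion and $s<t$. If the interval $I$ lies to the left of the interval $I'$, and $J$ lies to the left of $J'$, then
\[
\P(Y_s\in I,Y_t\in J')\,\P(Y_s\in I',Y_t\in J)\leq \P(Y_s\in I,Y_t\in J)\,\P(Y_s\in I',Y_t\in J').
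\]
\end{itemize}
The last inequality goes back to \cite{km}. For open intervals it is contained in \cite[Lemma 3.2]{lowther-lim}, and it extends to arbitrary disjoint intervals by monotone limits.

\begin{lemma}\label{lem:mono}
Let $Y$ be an almost continuous diffusion and $s,t\geq0$, in either order. If $f$ is increasing and $f(Y_s)$ is integrable, then $\E[f(Y_s)\mid Y_t]$ is an increasing function of $Y_t$.
\end{lemma}

\begin{proof}
By taking mixtures, it is enough to treat the indicator of an upper half-line $I'$. Let $I$ be its complement. The inequality in (L4) is symmetric in the two times. It says that $\P(Y_s\in I'\mid Y_t\in J)$ increases as $J$ runs from left to right through the non-null intervals of a dyadic partition. Now refine the partition and use the martingale convergence theorem.
\end{proof}

Let us define
\[
\ell_k(x,y)=(y-k)^+-(x-k)^+-1_{\{x>k\}}(y-x)=
\begin{cases}(y-k)^+,&x\leq k,\\ (k-y)^+,&x>k.\end{cases}
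\]
Every martingale $\xi$ with call function $C$ satisfies
\begin{equation}\label{eq:ell}
\E\,\ell_k(\xi_s,\xi_t)=C(t,k)-C(s,k),\qquad s<t.
\end{equation}

\begin{lemma}\label{lem:cross}
Let $\xi$ be a nonnegative c\`adl\`ag martingale, let $k,\eps>0$, and consider partitions $(t_i)$ of $[s,t]$ whose mesh tends to zero. If $\xi$ has no upward jumps, then
\[
\sum_i\P(\xi_i<k-\eps,\ \xi_{i+1}>k)\to0\quad\text{and}\quad \sum_i\E\big[\ell_k(\xi_i,\xi_{i+1});\,\xi_i<k-\eps\big]\to0 .
\]
If $\xi$ has no downward jumps, then
\[
\sum_i\P(\xi_i>k+\eps,\ \xi_{i+1}<k)\to0\quad\text{and}\quad \sum_i\E\big[\ell_k(\xi_i,\xi_{i+1});\,\xi_i>k+\eps\big]\to0 .
\]
\end{lemma}

\begin{proof}
On a path without upward jumps, the number of $i$ with $\xi_i<k-\eps$ and $\xi_{i+1}>k$ is eventually zero. It is bounded by the number of upcrossings of $[k-\eps,k]$, which is integrable. This gives the first limit. For $x<k<R$ we have $\ell_k(x,y)\leq R1_{\{y>k\}}+\ell_R(x,y)$. By \eqref{eq:ell} the upper limit of the second sum is therefore at most $C(t,R)$, which tends to zero as $R\to\infty$. The other case follows from the downcrossing inequality and the bound $\ell_k(x,y)\leq k1_{\{y<k\}}$ for $x>k$.
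\end{proof}

By a \emph{convex model} we mean a nonnegative c\`adl\`ag Markov martingale $X$ with $X_0=x_0$, continuous in probability, whose transition kernels $P_{s,t}(x,\cdot)$ on $[0,\infty)$ have mean $x$ and are such that $P_{s,t}g$ is convex for all $g\in\C$. We call it \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] The support of $X_t$ is an interval for every $t$.
\item[(R2)] For almost every $k$, the function $t\mapsto C(t,k)$ is locally absolutely continuous on $(0,\infty)$.
\item[(R3)] If $0<s<t$, $g\in\C$ and $g''\in C_c^\infty(0,\infty)$, then there is a function $\gamma\geq 0$ such that $(P_{v,t}g)''(dk)\leq\gamma(k)\,dk$ for all $v\in[s,t]$ and $\int_0^\infty\gamma(k)(C(t,k)-C(s,k))\,dk<\infty$.
\end{itemize}
For instance, (R3) holds with a constant $\gamma$ if $X$ is square integrable and smooth pay-offs have bounded gammas.

\begin{remark}\label{rem:mono}
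In a convex model $P_{s,t}$ preserves the monotonicity of functions in $\C$. Indeed, $P_{s,t}g(0)=g(0)$. If $g$ is increasing, the convex function $P_{s,t}g$ is smallest at zero, so it is increasing. If $g$ is decreasing, it is bounded above, so it is decreasing. Adding linear functions to $g$, we see that $P_{s,t}$ maps $\C$ into itself.
\end{remark}

Let $Y$ be the local volatility model of a convex model $X$. For $s<t$, bounded $f$ and $g\in\C$, let us define
\[
D_{s,t}(f,g)=\E[f(X_s)g(X_t)]-\E[f(Y_s)g(Y_t)].
\]
This vanishes if $f$ is constant or if $s=0$. The next lemma is the main step.

\begin{lemma}\label{lem:key}
Let $X$ be a regular convex model, $f\in\I$ and $g\in\C$. If $X$ has no upward jumps, then $D_{s,t}(f,g)\geq0$. If $X$ has no downward jumps, then $D_{s,t}(f,g)\leq0$.
\end{lemma}

\begin{proof}
We may assume that $s>0$. Truncating and mollifying the finite measure $g''$ changes $g(x)$ by at most an arbitrarily small multiple of $1+x$, so we may also assume that $g''\in C_c^\infty(0,\infty)$. Take a partition $(t_i)$ of $[s,t]$ and let $u_i=P_{t_i,t}g$. By Lemma~\ref{lem:mono} there are $w_i\in\I$ such that $w_i(Y_i)=\E[f(Y_s)\mid Y_i]$. Since $X_s$ and $Y_s$ have the same law and $Y$ is Markov,
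\[
D_{s,t}(f,g)=\E\big[f(Y_s)\big(u_0(Y_s)-g(Y_t)\big)\big]=\sum_i\E\big[w_i(Y_i)\big(u_i(Y_i)-u_{i+1}(Y_{i+1})\big)\big].
\]
We add and subtract $u_{i+1}(Y_i)$. Since $X_i$ and $Y_i$ have the same law and $u_i(X_i)=\E[u_{i+1}(X_{i+1})\mid X_i]$, the $i$th term equals
\[
\E\big[w_i(X_i)\big(u_{i+1}(X_{i+1})-u_{i+1}(X_i)\big)\big]-\E\big[w_i(Y_i)\big(u_{i+1}(Y_{i+1})-u_{i+1}(Y_i)\big)\big].
\]
Taylor's formula reads $u(y)-u(x)=u'(x)(y-x)+\int_0^\infty\ell_k(x,y)u''(k)\,dk$. The linear terms have zero expectation, because $X$ and $Y$ are martingales. So the $i$th term is
\[
\int_0^\infty u_{i+1}''(k)\Big(\E\big[w_i(X_i)\ell_k(X_i,X_{i+1})\big]-\E\big[w_i(Y_i)\ell_k(Y_i,Y_{i+1})\big]\Big)dk .
\]
By \eqref{eq:ell}, this does not change if we subtract the number $w_i(k)$ from both $w_i(X_i)$ and $w_i(Y_i)$. For $\xi=X,Y$ let
\[
R^\downarrow(\xi)=\sum_i\int_0^\infty u_{i+1}''(k)\,\E\big[|w_i(\xi_i)-w_i(k)|\,\ell_k(\xi_i,\xi_{i+1});\ \xi_i>k\big]dk,
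\]
and define $R^\uparrow(\xi)$ in the same way with the event $\{\xi_i\leq k\}$. These quantities are nonnegative because the $u_i$ are convex. Since the $w_i$ are increasing, we have shown that
\begin{equation}\label{eq:identity}
D_{s,t}(f,g)=R^\downarrow(X)-R^\uparrow(X)-R^\downarrow(Y)+R^\uparrow(Y).
\end{equation}

We claim that, as the mesh tends to zero, $R^\uparrow(\xi)\to0$ if $\xi$ has no upward jumps, and $R^\downarrow(\xi)\to0$ if $\xi$ has no downward jumps. Fix $\eps>0$ and bound $u_{i+1}''$ by $\gamma$. The contribution of the events $\{|\xi_i-k|>\eps\}$ tends to zero by Lemma~\ref{lem:cross} and dominated convergence in $k$, the dominating function being $\gamma(k)(C(t,k)-C(s,k))$. By \eqref{eq:ell} and (R2), the contribution of the events $\{|\xi_i-k|\leq\eps\}$ is at most
\[
\int_s^t\!\!\int_0^\infty O(v,k)\,\gamma(k)\,\partial_vC(v,k)\,dk\,dv,\qquad O(v,k):=w_i(k+\eps)-w_i(k-\eps)\ \text{ for }t_i\leq v<t_{i+1}.
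\]
Here $0\leq O\leq1$ and $\iint O\,dk\,dv\leq2\eps(t-s)$, while $\gamma\,\partial_vC$ is a fixed integrable function. Hence the last display tends to zero with $\eps$, uniformly in the partition. This proves the claim.

By (R1) and (L3), $Y$ is continuous. So \eqref{eq:identity} gives
\begin{equation}\label{eq:limit}
D_{s,t}(f,g)=\lim R^\downarrow(X)\geq 0\qquad\text{or}\qquad D_{s,t}(f,g)=-\lim R^\uparrow(X)\leq 0,
\end{equation}
according as $X$ has no upward or no downward jumps.
\end{proof}

We now return to \eqref{eq:X}. Let us call $\sigma$ \emph{smooth} if it lies between two positive constants and all derivatives of $\sigma(t,e^y)$ in $y$ are bounded. By freezing it outside a compact set and mollifying, we can write every $\sigma$ as a locally uniform limit of smooth ones.

\begin{lemma}\label{lem:model}
The solution of \eqref{eq:X} is a convex model, and the support of $X_t$ is $[0,\infty)$ for $t>0$. If $\sigma$ is smooth, the model is regular. If smooth $\sigma_n$ converge to $\sigma$ locally uniformly, then the finite-dimensional distributions of the solutions $X^n$ converge to those of $X$, and $P^n_{s,t}g\to P_{s,t}g$ pointwise for all $g\in\C$.
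\end{lemma}

\begin{proof}
We condition on the jumps, as in \cite{jourdain}. Let $Z$ solve \eqref{eq:X} with $\sigma=0$ and $Z_0=1$. It is a strictly positive exponential L\'evy martingale. Given the path of $Z$, let $M$ solve
\begin{equation}\label{eq:M}
dM_t=\sigma(t,Z_tM_t)M_t\,dB_t,\qquad M_0=x_0,
\end{equation}
with absorption at zero. This diffusion is unique in law \cite[Chapter 7]{sv}, and it is a true martingale because its volatility is bounded at large values. The product $ZM$ solves \eqref{eq:X}, so we may take $X=ZM$. The same representation holds from any initial time and position. Since $M$ is locally nondegenerate, the support theorem for diffusions gives the support of $X_t$.

Let $\sigma$ be smooth and let $g$ be as in (R3). Subtracting an affine function, we may assume that $g$ vanishes for large $x$. Start the processes at time $v$, with $Z_v=1$ and $M_v=x$, and let $u=P_{v,t}g$. Given $Z$, the process $\partial_xM$ is a stochastic exponential with a bounded integrand. As in \cite{ejs}, Girsanov's theorem gives
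\[
u'(x)=\E\big[g'(Z_tM_t)Z_t\,\partial_xM_t\big]=\E\big[g'(Z_t\widetilde M_t)Z_t\big],
\]
in which $\widetilde M$ starts from $x$ and solves \eqref{eq:M} with an additional Lipschitz drift. Since $\widetilde M_t$ increases with $x$, $u$ is convex. By approximation, $P_{v,t}g$ is convex for every $g\in\C$.

Next, let $\zeta_1$ and $\zeta_2$ be the first two derivatives of $\log M_t$ with respect to $\log x$. Then
\[
x^2u''(x)=\E\big[g''(X_t)X_t^2\zeta_1^2+g'(X_t)X_t(\zeta_1^2-\zeta_1+\zeta_2)\big].
\]
Given $Z$, all moments of $\zeta_1$, $\zeta_2$ and $M_t/x$ are bounded by constants that do not depend on $Z$, $x$ or $v\leq t$. Moreover $|g''(y)y^2|+|g'(y)y|\leq\text{const}\cdot(y\wedge1)$. Hence $u''(x)\leq\text{const}\cdot(x\wedge1)/x^2$. Since $C(t,k)-C(s,k)\leq k\wedge x_0$, (R3) follows. By Krylov's estimate \cite[Chapter 2]{krylov} applied to $M$, the law of $X_v$ has a density $p(v,\cdot)$ for almost every $v$. It\^o's formula then shows that, in the sense of distributions,
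\begin{equation}\label{eq:Psi}
\partial_vC(v,k)=\tfrac12\sigma^2(v,k)k^2p(v,k)+\Psi(v,k),\qquad \Psi(v,k):=\E\int\ell_k(X_v,zX_v)\,\nu(dz).
\end{equation}
The right-hand side is a locally integrable function, which gives (R2).

Finally, let $\sigma_n\to\sigma$. Given $Z$, the solutions of \eqref{eq:M} converge in law, by the stability theorem \cite[Section 11.1]{sv} and localization to $[\eps,1/\eps]$. The localization is justified by the maximal inequality: a nonnegative martingale started at $x$ reaches $1/\eps$ with probability at most $\eps x$, and climbs from $\eps$ to $\sqrt\eps$ with probability at most $\sqrt\eps$. The variables $X_t^n$ are nonnegative and have the same mean as their limit, so they are uniformly integrable. Thus $P^n_{s,t}g\to P_{s,t}g$, and the limit is convex.
\end{proof}

\begin{cor}\label{cor:key}
The conclusions of Lemma~\ref{lem:key} hold for the solution of \eqref{eq:X}.
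\end{cor}

\begin{proof}
They hold for the approximations $X^n$ of Lemma~\ref{lem:model}. For continuous $f\in\I$ we can pass to the limit using (L2) and uniform integrability. Every $f\in\I$ is a pointwise limit of continuous functions in $\I$.
\end{proof}

We turn to Bermudan options. Let $\T=\{0=t_0<\dots<t_m\}$, and let $V^X_\T$, $V^Y_\T$, $\bar V^X_\T$, $\bar V^Y_\T$ be the prices when exercise is restricted to $\T$. A \emph{threshold rule} is a stopping time
\[
\tau=\min\{t_i:\ i<m,\ Y_i\in\Gamma_i\}\wedge t_m ,
\]
in which each $\Gamma_i$ is a possibly empty initial interval of $[0,\infty)$ on which $h(t_i,\cdot)>0$. For such a rule $\P(\tau>t_i\mid Y_i)=f_i(Y_i)$ with $f_i\in\I$, $i<m$. This follows by induction from Lemma~\ref{lem:mono}, since the Markov property gives
\[
f_i(Y_i)=1_{\{Y_i\notin\Gamma_i\}}\,\E[f_{i-1}(Y_{i-1})\mid Y_i].
\]
Let $h_i=h(t_i,\cdot)$, and define the value functions of the put in the model $X$ by
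\[
g_m=h_m,\qquad W_i=P_{t_i,t_{i+1}}g_{i+1},\qquad g_i=\max(h_i,W_i).
\]
In a convex model they belong to $\C$, and $V^X_\T=g_0(x_0)$.

\begin{lemma}\label{lem:berm}
Let $X$ be a regular convex model or the solution of \eqref{eq:X}. If $X$ has no upward jumps, then $V^X_\T\geq V^Y_\T$ and $\bar V^X_\T\leq\bar V^Y_\T$. If $X$ has no downward jumps, both inequalities are reversed. In either case there is a threshold rule $\tau$ such that $\E\,h(\tau,Y_\tau)$ lies between $V_\T^X$ and $V_\T^Y$ and
\begin{equation}\label{eq:gap}
\sum_{i<m}\big|D_{t_i,t_{i+1}}(f_i,g_{i+1})\big|\leq\big|V^X_\T-V^Y_\T\big| .
\end{equation}
\end{lemma}

\begin{proof}
Since $\delta\geq0$, Remark~\ref{rem:mono} and backward induction show that $W_i(x)+xe^{-\delta t_i}$ and $g_i(x)+xe^{-\delta t_i}$ are increasing. As $W_i\geq0$, the optimal exercise sets
\[
\Gamma_i^X=\{h_i>W_i\}=\{x:\ W_i(x)+xe^{-\delta t_i}<Ke^{-rt_i}\}
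\]
are initial intervals. The same induction, with Lemma~\ref{lem:mono} in place of Remark~\ref{rem:mono}, shows that some threshold rule is optimal in the model $Y$.

Let $\tau$ be any threshold rule and $D_i=D_{t_i,t_{i+1}}(f_i,g_{i+1})$. By the Markov property and the equality of the marginals,
\[
D_i=\E\big[W_i(Y_i)-g_{i+1}(Y_{i+1});\ \tau>t_i\big].
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:telescope}
V_\T^X-\E\,h(\tau,Y_\tau)=\sum_{i<m}D_i+\sum_{i<m}\E\big[(g_i-W_i)(Y_i);\tau>t_i\big]+\sum_{i\leq m}\E\big[(g_i-h_i)(Y_i);\tau=t_i\big].
\end{equation}
The last two sums are nonnegative. If $X$ has no upward jumps, then all $D_i\geq0$ by Lemma~\ref{lem:key} or Corollary~\ref{cor:key}. We take the rule that is optimal for $Y$, and get $V^X_\T-V^Y_\T\geq\sum D_i$. If $X$ has no downward jumps, then all $D_i\leq0$. We take $\Gamma_i=\Gamma_i^X$, so that the last two sums vanish, and get $V^Y_\T\geq\E\,h(\tau,Y_\tau)=V^X_\T+\sum|D_i|$.

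For the call, $W_i(x)-xe^{-\delta t_i}$ is decreasing. The exercise sets in both models are therefore upper half-lines, and the $f_i$ are decreasing. Since $D_{s,t}(f,g)=-D_{s,t}(1-f,g)$, the $D_i$ have the opposite sign, and \eqref{eq:telescope} applies with the two choices of $\tau$ interchanged.
\end{proof}

\begin{thm}\label{thm:main}
Let $X$ be the solution of \eqref{eq:X}, or any regular convex model, and let $Y$ be its local volatility model. Let $r,\delta\geq0$, $K>0$ and $T\in(0,\infty]$. If $X$ has no upward jumps, then
\[
V^X(T,K)\geq V^Y(T,K)\qquad\text{and}\qquad\bar V^X(T,K)\leq\bar V^Y(T,K).
\]
If $X$ has no downward jumps, both inequalities are reversed.
\end{thm}

\begin{proof}
Let $\T_n$ consist of the multiples of $2^{-n}T$ in $[0,T]$ if $T<\infty$, and of the multiples of $2^{-n}$ in $[0,n]$ if $T=\infty$. Replace a stopping time by the next date of $\T_n$, or by the last date if there is no next one. Right-continuity and Fatou's lemma show that the Bermudan prices increase to the American prices in both models. The result now follows from Lemma~\ref{lem:berm}.
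\end{proof}

\begin{remark}
Suppose that two of these models have the same European prices, and that the first has no upward jumps and the second has no downward jumps. They share the same $Y$, so every American put is worth at least as much in the first as in the second. The theorem also holds for the pure jump model $\sigma\equiv0$: take $\sigma_n\equiv1/n$ in the proof of Corollary~\ref{cor:key}.
\end{remark}

\section{The Strict Inequality (Theorem~\ref{thm:strict}) and its Proof}\label{sec:strict}

From now on $X$ is the solution of \eqref{eq:X}, so that $Y$ is continuous. We will need a lower bound for $|D_{s,t}|$, and an estimate showing that $Y$ can move from low to high levels in any amount of time.

Suppose that $\nu\neq0$ is one-sided. Take $0<\alpha<\beta$ with $\beta/\alpha$ so close to one that $\nu$ charges the complement of $[\alpha/\beta,\beta/\alpha]$. Let $\varphi,\psi_1,\psi_2$ be smooth functions with values in $[0,1]$ and disjoint compact supports in $(\alpha,\beta)$. We require the supports to be ordered from left to right as $\varphi,\psi_1,\psi_2$ if the jumps are downward, and as $\psi_1,\psi_2,\varphi$ if they are upward. For a bounded random variable $S$ let
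\[
\Omega_v(S)=\E[S\psi_2(Y_v)]\,\E\psi_1(Y_v)-\E[S\psi_1(Y_v)]\,\E\psi_2(Y_v).
\]
If $\mu_v$ is the law of $Y_v$ and $w(Y_v)=\E[S\mid Y_v]$, then
\begin{equation}\label{eq:Omega}
\Omega_v(S)=\iint\psi_2(x)\psi_1(y)\big(w(x)-w(y)\big)\,\mu_v(dx)\mu_v(dy).
\end{equation}

\begin{lemma}\label{lem:quant}
There is $b>0$, depending only on $\nu,\alpha,\beta$, such that for all $s<t$, $f\in\I$ and $g\in\C$,
\[
|D_{s,t}(f,g)|\geq b\int_s^t\Big(\int\varphi''(k)P_{v,t}g(k)\,dk\Big)\,\Omega_v(f(Y_s))\,dv .
\]
Both factors of the integrand are nonnegative.
\end{lemma}

\begin{proof}
Nonnegativity follows from convexity, \eqref{eq:Omega} and Lemma~\ref{lem:mono}. Both sides vanish if $s=0$. They also pass to the limit in the approximations of $f$, $g$ and $\sigma$ used in Section~\ref{sec:main}. So we may assume that $\sigma$ and $g$ are smooth, and use \eqref{eq:limit}.

Suppose that the jumps are downward. As $\Delta\downarrow0$, $\E(\alpha-\beta Z_\Delta)^+/\Delta$ tends to $2b:=\int(\alpha-\beta z)^+\nu(dz)>0$. By Jensen's inequality given $Z$, for $x,k\in(\alpha,\beta)$ and a fine partition,
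\[
\E[(k-X_{i+1})^+\mid X_i=x]\geq\E(\alpha-\beta Z_{t_{i+1}-t_i})^+\geq b\,(t_{i+1}-t_i).
\]
If $\varphi(k)\psi_2(x)>0$, the order of the supports gives $k<x$ and
\[
w_i(x)-w_i(k)\geq\int\psi_1(y)\big(w_i(x)-w_i(y)\big)\mu_{t_i}(dy).
\]
Inserting the factor $\varphi(k)\psi_2(X_i)\leq1$ in the definition of $R^\downarrow(X)$, we get
\[
R^\downarrow(X)\geq b\sum_i(t_{i+1}-t_i)\Big(\int\varphi''u_{i+1}\,dk\Big)\,\Omega_{t_i}(f(Y_s)).
\]
These Riemann sums converge, because $P_{v,t}g$ is monotone in $v$ and $\Omega_v(f(Y_s))$ is continuous in $v$. For upward jumps, insert $\varphi(k)\psi_1(X_i)$ in $R^\uparrow(X)$ and use $\E(\alpha Z_\Delta-\beta)^+$ in the same way.
\end{proof}

In the next lemma $\nu$ is arbitrary. Its hypothesis will be checked by means of
\begin{equation}\label{eq:tanaka}
C(v',k)-C(v,k)\geq\int_v^{v'}\Psi(u,k)\,du,\qquad v<v',\quad k>0,
\end{equation}
with $\Psi$ as in \eqref{eq:Psi}. This follows from the Meyer--Tanaka formula by dropping the local time.

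\begin{lemma}\label{lem:spread}
Let $0<s<t$ and $0<k_0<k_1$. Suppose that, for some $\kappa>0$, $C(v',k)-C(v,k)\geq\kappa(v'-v)$ whenever $s\leq v<v'\leq t$ and $k\in[k_0,k_1]$. For $m>0$ and an integer $n\geq1$ let
\[
A=\{Y_s\leq m\},\quad c(v,k)=\E[(Y_v-k)^+;A],\quad d=\frac{k_1-k_0}{n},\quad \eta_n(v)=\sup_{k\in[k_0,k_1]}\mu_v([k,k+2d]).
\]
Then
\begin{equation}\label{eq:spread}
c(s,k_0)\leq4^nc(t,k_1)+4^nm\,\P(A)\exp\Big(-\frac{\kappa n}{2(k_1-k_0)}\int_s^t\frac{dv}{\eta_n(v)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mono}, $\P(A\mid Y_v)=w_v(Y_v)$ with $w_v$ decreasing and $0\leq w_v\leq1$. Let
\[
\Lambda_k(x)=(x-k)^+-2(x-k-d)^++(x-k-2d)^+,\qquad a(v,k)=\frac{\E[\Lambda_k(Y_v);A]}{\E\Lambda_k(Y_v)} .
\]
The function $\Lambda_k$ is supported by $[k,k+2d]$ and has values in $[0,d]$. Since $\mu_v$ has full support, $a$ is continuous on $[s,t]\times(0,\infty)$. Moreover $a(v,k)\leq w_v(k)$. For $k\in[k_0,k_1]$, $\eps>0$ and a partition of $[v,v']\subset[s,t]$, we have
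\begin{align*}
c(v',k)-c(v,k)&=\sum_i\E\big[w_{t_i}(Y_i)\ell_k(Y_i,Y_{i+1})\big]\\
&\geq\kappa\sum_ia(t_i,k+\eps)(t_{i+1}-t_i)-\sum_i\E\big[\ell_k(Y_i,Y_{i+1});Y_i>k+\eps\big].
\end{align*}
We refine the partition, use Lemma~\ref{lem:cross}, and let $\eps\to0$. This gives $c(v',k)-c(v,k)\geq\kappa\int_v^{v'}a(u,k)\,du$. Hence the continuous increasing functions $y_j(v)=c(v,k_0+jd)$ satisfy
\[
dy_j(v)\geq\lambda(v)\big(y_j(v)-2y_{j+1}(v)\big)dv,\qquad\lambda(v):=\frac{\kappa}{d\,\eta_n(v)},\quad 0\leq j<n .
\]
The sum $F=\sum_{j<n}4^jy_j$ therefore satisfies $dF\geq\frac12\lambda\,(F-4^ny_n(t))\,dv$ on $[s,t]$. By Gronwall's inequality,
\[
F(s)-4^ny_n(t)\leq F(t)\exp\Big(-\frac12\int_s^t\lambda(v)\,dv\Big).
\]
It remains to note that $F(s)\geq c(s,k_0)$ and $F(t)\leq4^n\E[Y_t;A]\leq4^nm\P(A)$.
\end{proof}

\begin{cor}\label{cor:spread}
If $\nu\neq0$, then $\P(Y_s\leq m,\ Y_t>k)>0$ for all $0<s<t$ and $m,k>0$.
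\end{cor}

\begin{proof}
Take $k_1=k$ and $0<k_0<m\wedge k$, so that $c(s,k_0)>0$. If we restrict the expectation defining $\Psi(v,k')$ to $\{X_v\neq k'\}$, we obtain a lower semicontinuous function of $(v,k')$. It is strictly positive, because $X_v$ has full support and $\nu\neq0$. So \eqref{eq:tanaka} provides $\kappa>0$. Next, let $X'$ be an independent copy of $X$. The occupation times formula for $X-X'$ gives $\int_s^t1_{\{X_v=X_v'>0\}}dv=0$. Thus, for almost every $v$, $\mu_v$ has no atoms in $(0,\infty)$, and $\eta_n(v)\to0$. By Fatou's lemma the integral in \eqref{eq:spread} tends to infinity, so the last term there tends to zero. Hence $c(t,k)>0$.
\end{proof}

\begin{thm}\label{thm:strict}
In the model \eqref{eq:X}, suppose that $r>0$, that $\sigma$ is bounded, and that $\nu\neq0$ is one-sided. Let $K>0$ and $T\in(0,\infty]$. If $V^X(T,K)=V^Y(T,K)$, then the common value is $K-x_0$. In particular, the inequality for the put in Theorem~\ref{thm:main} is strict whenever $K\leq x_0$.
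\end{thm}

\begin{proof}
Let $V$ be the common value. We will construct an optimal randomized exercise time for $Y$ and show that it takes only the values $0$ and $T$.

\emph{Step 1: the exercise time.} Let $\tau_n$ be the threshold rule that Lemma~\ref{lem:berm} provides for the dates $\T_n$. Along a subsequence $(\tau_n,Y)$ converges in law on $[0,T]\times C[0,\infty)$ to a pair $(\tau,Y)$; this is the compactness argument of \cite{bc}. With the convention $h(\infty,\cdot)=0$,
\begin{equation}\label{eq:tau}
V=\E\,h(\tau,Y_\tau),\qquad Y_\tau\leq Ke^{\delta\tau}\ \text{ on }\{\tau<T\}.
\end{equation}
If $v\in(0,T)$ is not an atom of $\tau$, then $S_v:=\P(\tau>v\mid Y)$ is the weak $L^2$ limit of $1_{\{\tau_n>v\}}$. Closed convex sets are weakly closed. So $S_v$ depends only on the path of $Y$ up to time $v$, and $\E[S_v\mid Y_v]=w_v(Y_v)$ for some $w_v\in\I$.

For $v$ between consecutive dates $t_i\leq v<t_{i+1}$ of $\T_n$, let $U_v^n=P_{v,t_{i+1}}g_{i+1}$. As $n\to\infty$, $U_v^n(x)$ increases to the value $U_v(x)$ of the American put for $X$ started at $(v,x)$, discounted to time zero. The right-hand side of \eqref{eq:gap} tends to zero. Lemma~\ref{lem:quant} and Fatou's lemma therefore give
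\begin{equation}\label{eq:zero}
\int_0^T\Big(\int\varphi''(k)U_v(k)\,dk\Big)\,\Omega_v(S_v)\,dv=0
\end{equation}
for every admissible choice of $\alpha,\beta,\varphi,\psi_1,\psi_2$. The integrand is nonnegative.

\emph{Step 2: $w_v$ is flat on an interval.} Fix $v_0\in(0,T)$ and let $H=Ke^{\delta(v_0+1)}$. The function $U_{v_0}$ is convex and strictly positive. It tends to zero at infinity, because $\sigma$ is bounded and $r>0$. So its second derivative charges $(H,\infty)$, and we can choose $\alpha>H$, $\beta$ and $\varphi$ such that $\int\varphi''U_{v_0}\,dk>0$. Since $U_v$ is $1$-Lipschitz, dynamic programming bounds $|U_v(x)-U_{v'}(x)|$ by a constant times $(1+x)(v'-v)+\E[|X_{v'}-x|\mid X_v=x]$ for $v<v'$. Thus $U$ is continuous, and $\int\varphi''U_v\,dk>0$ for all $v$ in an open interval $I$ with $v_0\in I\subset(0,T\wedge(v_0+1))$.

Let $J\subset(\alpha,\beta)$ be an open interval on the side of the support of $\varphi$ where $\psi_1$ and $\psi_2$ must lie. Apply \eqref{eq:zero} and \eqref{eq:Omega} to countably many pairs $\psi_1,\psi_2$ supported in $J$. We find that for almost every $v\in I$, $w_v$ equals a constant $\theta_v$ on $J$. Let us call such $v$ good.

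\emph{Step 3: there is no exercise during $I$.} Let $s<t$ be good, and take partitions of $[s,t]$ by good times with mesh tending to zero. Fix $k'<k<k''$ in $J$, and let $\chi$ be the indicator of either $(k',k'')$ or $(k,\infty)$. By the Markov property,
\begin{multline}\label{eq:balance}
\E[S_{t_{i+1}}\chi(Y_{i+1})]-\E[S_{t_i}\chi(Y_i)]-\theta_{t_i}\E[\chi(Y_{i+1})-\chi(Y_i)]\\
=\E\big[(w_{t_i}(Y_i)-\theta_{t_i})(\chi(Y_{i+1})-\chi(Y_i))\big]-\E\big[\chi(Y_{i+1});\,t_i<\tau\leq t_{i+1}\big].
\end{multline}
The sum of the absolute values of the right-hand sides tends to zero. Indeed, the first integrand vanishes unless $Y$ crosses $[\inf J,k']$ or $[k'',\sup J]$ in one step, so Lemma~\ref{lem:cross} applies. For the second term we use the continuity of $Y$ and the fact that $Y_\tau\leq H<k'$ on $\{\tau\leq t\}$.

For the first choice of $\chi$, the left-hand side of \eqref{eq:balance} equals $(\theta_{t_{i+1}}-\theta_{t_i})\P(k'<Y_{i+1}<k'')$. These probabilities are bounded away from zero, so $\theta_s=\theta_t$. Hence $\theta_v=\theta$ does not depend on the good time $v$. For the second choice of $\chi$, summing \eqref{eq:balance} shows that
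\begin{equation}\label{eq:const}
\E[S_v-\theta;\,Y_v>k]=\E\big(w_v(Y_v)-\theta\big)^+
\end{equation}
does not depend on the good time $v$ either. On the other hand $S_t\leq S_s$, so
\[
\E[S_t-\theta;Y_t>k]\leq\E[w_s(Y_s)-\theta;Y_t>k]\leq\E\big(w_s(Y_s)-\theta\big)^+-\E\big[(\theta-w_s(Y_s))^+;Y_t>k\big].
\]
The last expectation must therefore vanish. Since $w_s$ is increasing, Corollary~\ref{cor:spread} shows that $w_s\geq\theta$ on $(0,\infty)$. Also $Y_s>0$ almost surely, because $\sigma$ is bounded. So \eqref{eq:const} equals $\P(\tau>v)-\theta$ at every good time $v$, and we conclude that $\P(\tau\in I)=0$.

\emph{Step 4: conclusion.} As $v_0$ was arbitrary, $\tau\in\{0,T\}$ almost surely. Let $V^E=\E\,h(T,Y_T)$ be the European price, which is zero if $T=\infty$. If $T<\infty$, then Lemma~\ref{lem:mono}, applied to $-h(T,x)$ and $x+h(T,x)$, shows that $\E[h(T,Y_T)\mid Y_v]$ is a $1$-Lipschitz function of $Y_v$. Hence it tends to $V^E$ in $L^1$ as $v\to0$. Since $\P(\tau=T\mid Y)=S_v$ for all $v\in(0,T)$, \eqref{eq:tau} gives
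\[
V=\P(\tau=0)(K-x_0)^++\P(\tau=T)V^E .
\]
But $V>V^E$. To see this, fix $v\in(0,T)$, and exercise at time $v$ if $h(v,Y_v)>Ke^{-rT}$, which has positive probability. Since also $V\geq(K-x_0)^+$, we must have $\P(\tau=T)=0$ and $V=(K-x_0)^+>0$.
\end{proof}

\section{The Size of the Error at Short Maturities (Theorem~\ref{thm:short})}\label{sec:short}

In this section the jumps may be two-sided. Let $\bar\nu$ be the image of $\nu$ under $z\mapsto x_0z$, and let $\sigma_0=\sigma(0,x_0)x_0$. As above, $V^E(T,K)$ is the European put price, which is the same in both models.

\begin{lemma}\label{lem:small}
The following hold as $T\to0$.

(a) If $\phi$ is continuous, piecewise affine with finitely many pieces, and zero near $x_0$, then
\[
\E\,\phi(X_\tau)=\E\tau\int\phi\,d\bar\nu+o(T),
\]
uniformly over stopping times $\tau\leq T$. Consequently $\P(X_T\in I)/T\to\bar\nu(I)$ for every interval $I$ at a positive distance from $x_0$ whose endpoints are not atoms of $\bar\nu$.

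(b) The finite-dimensional distributions of $((Y_{Tt}-x_0)/\sqrt T)_{t\geq0}$ converge to those of $\sigma_0B$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the generator of $X$. If $\phi''\in C_c(0,\infty)$, then $\mathcal L\phi(v,x)$ is continuous and has at most linear growth in $x$. Since $X_v\to x_0$ in $L^1$, Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\E\,\phi(X_\tau)=\phi(x_0)+\E\tau\cdot\mathcal L\phi(0,x_0)+o(T)
\end{equation}
uniformly in $\tau\leq T$. Smoothing the kinks of $\phi$ from above and from below proves (a).

Since $Z$ has no Gaussian part, $(Z_t-1)/\sqrt t\to0$ in probability. By \eqref{eq:M} and the continuity of $\sigma$, $(X_t-x_0)/\sqrt t$ therefore converges in law to $\sigma_0B_1$. Applying \eqref{eq:dynkin} to a convex Lipschitz function that equals $(x-x_0)^2$ near $x_0$, we get $\E[|X_t-x_0|^2\wedge|X_t-x_0|]=O(t)$. This gives uniform integrability along any sequence $t\to0$. So the call functions of the rescaled processes converge to that of $\sigma_0B$, and (b) follows from (L2).
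\end{proof}

\begin{thm}\label{thm:short}
Consider the model \eqref{eq:X} with $r>0$, and let $T\to0$.

(i) Let $K>x_0$ be such that $q:=rK-\delta x_0>0$, and let $\Pi=\int(x_0z-K)^+\nu(dz)$. Then
\[
V^X-V^E=(q-\Pi)^+\,T+o(T),\qquad V^Y-V^E=q\,T+o(T).
\]

(ii) Let $K<x_0$. Suppose that $\nu$ has no atoms and that $\nu((0,\eps))>0$ for all $\eps>0$. Then
\[
\liminf_{T\to0}\frac{V^X-V^E}{T^2}>0,\qquad\lim_{T\to0}\frac{V^Y-V^E}{T^2}=0 .
\]
\end{thm}

\begin{proof}
(i) Let $\xi$ be $X$ or $Y$, and write $h(t,x)=Ke^{-rt}-xe^{-\delta t}+\bar h(t,x)$. For $\tau\leq T$ we have $\E\xi_\tau=x_0$ and $\E|\xi_\tau-x_0|\leq\E|X_T-x_0|\to0$. Also, for $t\leq T$ and small $T$, $\bar h(t,x)-(x-K)^+$ is $O(T(1+x))$ and vanishes near $x_0$. Hence, uniformly in $\tau\leq T$,
\begin{equation}\label{eq:itm}
\E\,h(\tau,\xi_\tau)=K-x_0+\E(\xi_\tau-K)^+-q\,\E\tau+o(T).
\end{equation}
By Lemma~\ref{lem:small}(a), $C(T,K)=\Pi T+o(T)$ and
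\[
V^E=K-x_0+(\Pi-q)T+o(T),\qquad V^X=K-x_0+(\Pi-q)^+T+o(T).
\]
It remains to show that $V^Y=K-x_0+\Pi T+o(T)$. The upper bound follows from \eqref{eq:itm} and $\E(Y_\tau-K)^+\leq C(T,K)$.

For the lower bound, fix $\eps\in(0,1)$ and $L,R>0$. Let $A=\{Y_{\eps T}>x_0+L\sqrt T\}$, and let $\tau=T$ on $A$ and $\tau=\eps T$ otherwise. Then $\E\tau\leq T(\eps+\P(A))$. By Lemma~\ref{lem:mono}, $\P(A\mid Y_T)$ is increasing in $Y_T$. So, once $x_0+(R+1)\sqrt T<K$,
\[
\E(Y_\tau-K)^+\geq\E[(Y_T-K)^+;A]\geq C(T,K)\,\P\big(A\bigm|R\leq(Y_T-x_0)/\sqrt T\leq R+1\big).
\]
Lemma~\ref{lem:small}(b) and \eqref{eq:itm} now give
\[
\liminf_{T\to0}\frac{V^Y-(K-x_0)}{T}\geq\Pi\,\P\big(\sigma_0B_\eps>L\bigm|R\leq\sigma_0B_1\leq R+1\big)-q\big(\eps+\P(\sigma_0B_\eps>L)\big).
\]
Let $R\to\infty$, then $L\to\infty$, and then $\eps\to0$. The right-hand side tends to $\Pi$.

(ii) For $\xi=X,Y$ let $G_v^\xi=h(v,\xi_v)-\E[h(T,\xi_T)\mid\xi_v]$. Then $V^\xi-V^E$ is the supremum of $\E G_\tau^\xi$ over the stopping times $\tau\leq T$ with finitely many values. Where $h(v,\xi_v)=0$ we have $G^\xi_v\leq0$, and elsewhere
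\begin{equation}\label{eq:G}
G_v^\xi=K(e^{-rv}-e^{-rT})-\xi_v(e^{-\delta v}-e^{-\delta T})-\E[\bar h(T,\xi_T)\mid\xi_v]\leq rK(T-v).
\end{equation}
Fix $k_1\in(K,x_0)$. For small $T$ we have $h(v,x)=0$ for $x\geq k_1$ and $v\leq T$, and
\[
\tfrac12(x-k_1)^+\leq\bar h(T,x)\leq(x-K/2)^+ .
\]

In the model $X$, let $m<K/2$ and exercise at time $T/2$ if $X_{T/2}\leq m$. By Remark~\ref{rem:mono} and the proof of Lemma~\ref{lem:small}(a), applied to $X$ started at $(T/2,m)$, on this event
\[
G^X_{T/2}\geq\frac T2\Big(rK-\delta m-\int(mz-K/2)^+\nu(dz)\Big)+o(T).
\]
The bracket is positive for small $m$, and the event has probability $\frac T2\bar\nu((0,m))+o(T)$. This proves the first assertion.

In the model $Y$, fix $\eps\in(0,1/2)$ and $m\in(0,K/2)$. We claim that, for small $T$,
\begin{equation}\label{eq:claim}
G^Y_s\leq0\quad\text{on }\{Y_s>m\},\qquad\text{for all }s\in[\eps T,(1-\eps)T].
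\end{equation}
Choose $k_0\in(0,m/2)$ with $\bar\nu((2k_0,m))>0$, and apply Lemma~\ref{lem:spread} with $t=T$. By Lemma~\ref{lem:small}(a) there are constants $b_1,b_2>0$ such that $c(s,k_0)\geq b_1T$ and $\P(Y_s\leq m)\leq b_2T$ for small $T$ and all these $s$. For $k\in[k_0,k_1]$,
\[
\Psi(v,k)\geq\E\Big[\int(k_0-zX_v)^+\nu(dz);\,X_v>k_1\Big].
\]
The lower limit of the right-hand side as $v\to0$ is at least $\int(k_0-x)^+\bar\nu(dx)>0$. So \eqref{eq:tanaka} provides a $\kappa>0$ that works for all small $T$. Since $\bar\nu$ has no atoms, Lemma~\ref{lem:small}(a) and a finite covering give numbers $\omega_n\to0$ such that, for each large $n$, $\eta_n(v)\leq\omega_nv$ for all small $v$. The integral in \eqref{eq:spread} is then at least $\eps/\omega_n$. Fix $n$ so large that the last term of \eqref{eq:spread} is at most $b_1T/2$ for all small $T$. Then $c(T,k_1)\geq4^{-n}b_1T/2$. By Lemma~\ref{lem:mono}, on $\{Y_s>m\}$,
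\[
\E[(Y_T-k_1)^+\mid Y_s]\geq\frac{c(T,k_1)}{\P(Y_s\leq m)}\geq\frac{4^{-n}b_1}{2b_2}.
\]
This bound does not depend on $T$, so \eqref{eq:G} implies \eqref{eq:claim}.

Let $\underline Y_t=\min_{v\leq t}Y_v$. From \eqref{eq:G} and \eqref{eq:claim},
\[
V^Y-V^E\leq rKT\Big(\P(\underline Y_{\eps T}\leq k_1)+\P(\underline Y_T\leq m)+\eps\,\P(\underline Y_T\leq k_1)\Big).
\]
Doob's inequality gives $\P(\underline Y_t\leq k)\leq\E(k'-X_t)^+/(k'-k)$ for $k<k'$. We use it with a fixed $k'\in(k_1,x_0)$ when $k=k_1$, and with $k'=2m$ when $k=m$. By Lemma~\ref{lem:small}(a),
\[
\limsup_{T\to0}\frac{V^Y-V^E}{T^2}\leq\text{const}\cdot\big(\eps+\bar\nu((0,2m))\big),
\]
with a constant that does not depend on $\eps$ or $m$. Let $\eps$ and $m$ tend to zero.
\end{proof}

\begin{cor}
Consider the model \eqref{eq:X} with $r>0$ and $r\geq\delta$. Then $V^X(T,K)\geq V^Y(T,K)$ for all $T$ and $K$ if and only if $\nu((1,\infty))=0$.
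\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If $\nu((1,\infty))>0$, then $\Pi>0$ and $q>0$ for $K$ slightly above $x_0$. Theorem~\ref{thm:short}(i) gives $V^Y-V^X=(\Pi\wedge q)T+o(T)$.
\end{proof}

\begin{remark}
The expansion of $V^X$ in (i) reflects the known limit of the exercise boundary at maturity in models with jumps, see \cite{lm}. The new part is the behavior of $Y$. A diffusion that imitates a jump has to start moving early, and the holder of the option sees it coming. Both parts of Theorem~\ref{thm:short} apply to the models of Merton and Kou. There, for $r>0$ and short maturities, local volatility overprices the puts with $K>x_0$ and $rK>\delta x_0$. It underprices the puts with $K<x_0$, and recovers only a vanishing fraction of their early exercise premium.
\end{remark}

\end{document}
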